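# Optimal Policy Improvement by Calibrated Greedification

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy improvement operators act on noisy estimates of the current policy's action values. We determine how well any algorithm can do under the heteroscedastic Gaussian evaluation model of Oren et al. (2026), and give an operator that attains this limit. The operator writes the current policy as a randomly perturbed argmax and lets the evaluation error replace part of the perturbation. In every finite-horizon MDP, at every noise level, it never lowers the expected value of any state. With horizon $H$, $K$ actions and $T\ge H$ evaluations of noise level $\sigma$, its final policy has expected suboptimality at most $\sigma H\sqrt{2\ln K/(T-H+1)}$, whatever the scale of the rewards. As $K$ grows, this is the minimax error over all algorithms, including the leading constant. The same holds for unequal variances, with the expected maximum of the noise in place of $\sigma\sqrt{2\ln K}$. In contrast, the uncertainty-weighted operator $\mathcal I_{\rm opt}$ can need exponentially many iterations. For discounted MDPs, we prove that only the identity never lowers the expected value, and that our operator still attains the minimax rate.

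## 1 Introduction

Many Reinforcement Learning (RL) algorithms alternate between evaluating a policy and making it greedier. Their justification is the policy improvement theorem, which needs exact action values. With noisy values, a greedier policy can be a worse one.

Oren et al. (2026) ask which operator makes the best use of noisy evaluation. They model the errors as independent Gaussians with known, unequal variances. They then derive an operator $\mathcal I_{\rm opt}$ that takes smaller steps on more uncertain actions. Its optimality is relative to a chosen prior, utility and approximation, and its convergence guarantee is asymptotic and requires vanishing noise. This leaves two questions. Can an operator guarantee improvement under noise? And which operator is optimal when judged only by the return of the policy it produces?

We answer both with one operator, *calibrated greedification* $\mathcal I_{\rm cal}$. First, $\mathcal I_{\rm cal}$ restores the policy improvement theorem in expectation, with no error term (Theorem 1). Second, iterating it is minimax optimal among all algorithms, including those with unlimited memory that may evaluate arbitrary policies (Theorems 2 and 3). The error bound extends to unannounced variances and biased evaluation (Theorem 4). Finally, we show that $\mathcal I_{\rm opt}$ can be exponentially slower (Theorem 5), and determine what changes when states can be revisited (Theorem 6).

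## 2 Preliminaries

A finite-horizon MDP has finitely many states in layers $\mathcal S_1,\dots,\mathcal S_H$, and $K\ge2$ actions. An action at $s\in\mathcal S_h$ pays $R(s,a)\in\mathbb R$ and then terminates or moves to $\mathcal S_{h+1}$ according to $P$. No bound on the rewards is given. We write $V^\pi,Q^\pi$ for the value functions and $\mathcal J^\pi$ for the expected value under an initial distribution on $\mathcal S_1$. We fix a deterministic optimal policy $\pi^*$ and view $\pi(s)$ and $Q(s)$ as vectors in $\mathbb R^K$.

The performance difference identity (Kakade and Langford, 2002) states that
$$V^\mu(s)-V^\pi(s)=\mathbb E_\mu\sum_j\langle\mu(s_j)-\pi(s_j),Q^\pi(s_j)\rangle, \tag{1}$$
where the sum runs along a trajectory of $\mu$ from $s$. In a discounted MDP the terms carry discount weights.

**Evaluation.** At iteration $t=1,\dots,T$, an algorithm chooses a policy $\pi_t$ and observes, for every $(s,a)$,
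$$\hat Q_t(s,a)=Q^{\pi_t}(s,a)+\epsilon_t(s,a),\qquad \epsilon_t(s,a)\sim\mathcal N(0,\sigma_t^2(s,a)).$$
The errors are independent. Unless stated otherwise, the variances are positive and known in advance. The algorithm may randomize and use its whole history, but does not know $R$ or $P$. It outputs $\pi_{T+1}$, and its *error* is $\mathcal J^*-\mathbb E\mathcal J^{\pi_{T+1}}$. We write $\mathbb E_t$ for expectation given the history just before $\hat Q_t$ is drawn.

**Operators.** An operator maps $\pi(s)$, $\hat Q(s)$ and the variances measurably to a new distribution at $s$. With $\hat A(s,a)=\hat Q(s,a)-\langle\pi(s),\hat Q(s)\rangle$, the operator of Oren et al. is
$$\mathcal I_{\rm opt}(\pi,\hat Q)(a|s)\propto\pi(a|s)\exp\Big(\frac{\tau^2\hat A(s,a)}{\beta(\tau^2+\sigma_A^2(s,a))}\Big),$$
where $\tau,\beta>0$ and $\sigma_A^2(s,a)=(1-\pi(a|s))^2\sigma^2(s,a)+\sum_{b\ne a}\pi(b|s)^2\sigma^2(s,b)$. The regularized operator is $\mathcal I_{\rm reg}\propto\pi\exp(\hat Q/\eta)$, and $\mathcal I_{\arg\max}$ is the greedy operator.

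**Definition 1 (Sound operator).** An operator is *sound* on a class of MDPs if $\mathbb E V^{\mathcal I(\pi,\hat Q)}(s)\ge V^\pi(s)$ for every MDP in the class, every full-support $\pi$ and every state $s$.

**Perturbed argmax.** Let $\operatorname{gr}(x)$ be the unit vector at the first maximal coordinate of $x$. For a vector of variances $v\ge0$, let $Z_v\sim\mathcal N(0,\operatorname{diag}v)$ and define
$$p_v(x)=\mathbb E\operatorname{gr}(x+Z_v),\qquad \Phi_v(x)=\mathbb E\max(x+Z_v),\qquad \mathsf w(v)=\Phi_v(0).$$
The *width* $\mathsf w$ satisfies $\mathsf w(cv)=\sqrt c\,\mathsf w(v)$ and $\mathsf w(v)\le\sqrt{2\ln K\max v}$. For all vectors $y,q$,
$$\langle\operatorname{gr}(y),q\rangle\le\max(y+q)-\max y\le\langle\operatorname{gr}(y+q),q\rangle. \tag{2}$$

## 3 A Path to Sound Improvement under Noise

### 3.1 Deriving the operator

A sound operator must be *calibrated*: when all actions have the same value, its mean output must equal $\pi(s)$. Otherwise a slight change of the values turns the mean displacement into a loss.

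To obtain calibration, choose a step $\alpha>0$ and a vector of *reserve* variances $r\ge0$. Find scores $x$ with
$$p_{\alpha^2\sigma^2(s)+r}(x)=\pi(s). \tag{3}$$
For full-support $\pi$, they exist and are unique up to a common shift (Lemma 1, Appendix A.1). Define
$$\mathcal I_{\rm cal}(\pi,\hat Q)(s)=p_r\big(x+\alpha\hat Q(s)\big).$$
The update removes exactly as much artificial noise as the evaluation brings in. We call the case $r=0$ the *full step*. It is an argmax with offsets and does not depend on $\alpha$.

### 3.2 Optimality of a single update

Fix a state, a full-support $\pi(s)$ and the variances. The *gain* of an operator at true action values $q$ is
$$G_{\mathcal I}(q)=\langle\mathbb E\,\mathcal I(\pi,q+\epsilon)-\pi,\;q\rangle .$$
This is the expected value of the greedification objective of Oren et al., measured with the true advantages.

**Theorem 1 (Policy improvement under noise).**

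(a) $\mathcal I_{\rm cal}$ is sound on finite-horizon MDPs, for all steps, reserves and variances.

(b) $\mathcal I_{\arg\max}$, $\mathcal I_{\rm reg}$ and $\mathcal I_{\rm opt}$ are not sound for any hyperparameters, even when $H=1$ and $K=2$.

(c) Any operator whose gain is at least that of the full step at every $q$ equals the full step almost everywhere. If $K=2$, the full step has the largest gain among sound operators at every $q$.

**Intuition:** The old policy is the law of the argmax of a random vector $Y$ that includes the evaluation error. The mean new policy is the law of the argmax of $Y+\alpha Q^\pi(s)$. Adding the true values can only move the argmax to an action that is at least as good. See Appendix A.2.

## 4 Optimal Policy Iteration under Approximate Evaluation

### 4.1 Iterating the operator

For each layer $h$, choose weights $\alpha_{t,h}\ge0$ with $\sum_{t=1}^T\alpha_{t,h}=1$. At each $s\in\mathcal S_h$, set
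$$X_t(s)=\sum_{u<t}\alpha_{u,h}\hat Q_u(s),\qquad r_t(s)=\sum_{u\ge t}\alpha_{u,h}^2\sigma_u^2(s),\qquad \pi_t(s)=p_{r_t(s)}(X_t(s)). \tag{4}$$
Each update with positive weight is an application of $\mathcal I_{\rm cal}$. Because the scores are stored, (3) never has to be solved. An action is sampled by adding Gaussian noise to the scores and taking the argmax.

Call the weights *ordered* if
$$\sum_{u\le t}\alpha_{u,h}\le\sum_{u\le t-1}\alpha_{u,h+1}\qquad\text{for all }t\text{ and all }h<H .$$
For $T\ge H$, uniform weights on the windows $W_h=\{H-h+1,\dots,T-h+1\}$ are ordered.

**Theorem 2 (Error of the last iterate).** Under (4), $V^{\pi_t}(s)$ is a submartingale at every state. If the weights are ordered, then
$$\mathcal J^*-\mathbb E\mathcal J^{\pi_{T+1}}\le\mathbb E_{\pi^*}\sum_h\mathsf w(r_1(s_h)).$$
In particular, with time-invariant variances and uniform weights on $W_h$,
$$\mathcal J^*-\mathbb E\mathcal J^{\pi_{T+1}}\le\frac{\mathbb E_{\pi^*}\sum_h\mathsf w(\sigma^2(s_h))}{\sqrt{T-H+1}}. \tag{5}$$

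**Intuition:** Relative to the optimal action, a state loses at most the width of its initial perturbation on average. Soundness lets us replace earlier policies by later ones, which links the layers and covers the last iterate. See Appendix A.3.

Bound (5) requires no tuning and has no lower-order term. It involves only the noise at states that $\pi^*$ visits.

### 4.2 Minimax optimality

Let the variances $\sigma_t^2(h,a)$ depend on the state only through its layer. Let $\mathcal E$ be the infimum over algorithms of the worst error over MDPs with horizon $H$ and $K$ actions. For a set $I$ of iterations, define the pooled variances
$$v_h^I(a)=\Big(\sum_{t\in I}\sigma_t^{-2}(h,a)\Big)^{-1}.$$

**Theorem 3 (Lower bounds for all algorithms).**

(a) For all $K,H,T$ and all variances, $\mathcal E\ge\frac3{10}\sum_h\mathsf w\big(v_h^{\{1,\dots,T\}}\big)$.

(b) Let $K\to\infty$ with $H\le T=K^{o(1)}$, and let the ratio of any two variances stay bounded. Then $\mathcal E\ge(1-o(1))\sum_h\mathsf w\big(v_h^{W_h}\big)$.

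**Intuition:** For (b), we hide one good action in each layer. It looks worthless until information from the last layer has had time to arrive. Its advantage then stays just below the detection threshold throughout $W_h$. Finding it after that is too late to help the layer above. See Appendix A.4.

**We conclude:** for time-invariant variances, in the regime of (b),
$$\boxed{\ \mathcal E=(1+o(1))\,\frac{\sum_{h=1}^H\mathsf w(\sigma^2(h))}{\sqrt{T-H+1}}\ }$$
*and calibrated greedification attains this value.* For every $K$, every time-invariant variance profile and every $T\ge2H$, it is within a factor of $5$ of $\mathcal E$.

### 4.3 Theoretical analysis under weaker assumptions

**Theorem 4 (Robustness).**

(a) Suppose the variances lie in $[0,\infty]$, may depend on the history, and are revealed only with each evaluation. Split the iterations into blocks of length $B$, with $T\ge HB$ a multiple of $B$. Suppose every block satisfies $\sum_t\sigma_t^{-2}(s,a)\ge B/\sigma^2(s,a)$ for known $\sigma^2(s,a)>0$. Then one update per block attains (5) with $\sqrt{T-(H-1)B}$ as the denominator.

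(b) Suppose $\hat Q_t=Q^{\pi_t}+\epsilon_t+d_t$, where $\mathbb E_t\|d_t(s)\|_\infty^2\le\varepsilon^2$ and the pairs $(\epsilon_t(s),d_t(s))$ are independent across states given the history. Add $\varepsilon^2/2$ to every reserve variance in (4). Then the error bound of Theorem 2 holds with the additional term $2H\varepsilon(1+\sqrt{\ln K})$.

**Intuition:** Evaluations of one policy can be pooled by inverse variance. A bias harms an update only to second order. See Appendix A.5.

Inverse-variance weights are therefore safe among evaluations of the *same* policy. $\mathcal I_{\rm opt}$ applies variance-dependent weights across *different* policies, and this can be very costly.

**Theorem 5 (Exponential slowdown of $\mathcal I_{\rm opt}$).** Fix $\tau,\beta>0$ and $H$, and let $K=\lceil24H+2304\tau^2H^3\rceil$. There is an MDP with $H$ states and returns in $[0,1]$, together with a variance schedule, with the following properties. Each evaluation has at most one noisy entry, of variance $K\tau^2$, and is otherwise exact. Started from the uniform policy, $\mathcal I_{\rm opt}$ satisfies, with probability at least $1-e^{-H}$,
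$$\mathcal J^*-\mathcal J^{\pi_t}\ge\tfrac12\qquad\text{for all }t\le2^{H-1}.$$

**Intuition:** The optimal action is evaluated precisely while it leads to a poor continuation, and noisily afterwards. The outdated evidence receives more weight, so the delay doubles with each layer. See Appendix A.6.

On this instance, Theorem 4(a) with $B=1$ gives $\mathcal I_{\rm cal}$ an error of at most $H\tau\sqrt{2K\ln K/(T-H+1)}$, also from the uniform policy. Polynomially many iterations therefore suffice.

Finally, consider discounted MDPs with rewards in $[0,1]$, stationary policies and time-invariant variances.

**Theorem 6 (Discounted MDPs).** Fix $\gamma\in(0,1)$.

(a) An operator that is sound on this class returns $\pi(s)$ for every full-support $\pi$ and almost every $\hat Q(s)$.

(b) Run (4) with all weights equal to $1/T$, and output $\pi_t$ for a uniformly random $t\le T$. The error is at most
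$$\frac1{\sqrt T}\,\mathbb E_{\pi^*}\sum_{h\ge1}\gamma^{h-1}\mathsf w(\sigma^2(s_h))+O\Big(\frac{\ln^2(|\mathcal S|K)\ln(eT)}{(1-\gamma)^4T}\Big).$$

(c) Let all states share a fixed variance vector $\sigma^2$. As $T\to\infty$, every algorithm has error at least $(\frac3{10}-o(1))\frac{\mathsf w(\sigma^2)}{(1-\gamma)\sqrt T}$ on some MDP with $T^2$ states.

**Intuition:** When a state can be revisited, the value is nonlinear in the policy at that state, so a random update can hurt. The effect is of second order and leaves the rate unchanged. See Appendix A.7.

## 5 Connections to Prior Work

The evaluation model and the question come from Oren et al. (2026). Conservative methods (Kakade and Langford, 2002; Pirotta et al., 2013) guarantee improvement once the estimates are accurate enough. Nanda and Chen (2026) prove monotonicity for smoothed and averaged policy iteration under exact evaluation. For a single decision with bounded payoffs, improvement in expectation is known as absolute expediency (Lakshmivarahan and Thathachar, 1973; Börgers et al., 2004). The two-action part of Theorem 1(c) is the classical argument for uniformly most powerful unbiased tests.

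Regularized methods are known to average evaluation errors and obtain $T^{-1/2}$ rates (Vieillard et al., 2020; Lan, 2023), with bounds that depend on the reward range. Barua and Khodadadian (2026) show that last-iterate natural policy gradient is minimax optimal up to logarithms in finite-horizon MDPs. They count sampled transitions and update by backward sweeps, so their result and ours do not imply each other. Backward induction in the style of Bagnell et al. (2003), with $T/H$ evaluations per layer, gives a bound of order $H^{3/2}/\sqrt T$ in our model. We know of no earlier method with exact monotonicity under this noise, or with the sharp minimax error.

Several ingredients are borrowed. Danihelka et al. (2022) couple two argmax operations through shared Gumbel noise to prove improvement with correct action values. Simulating future randomness is the random playout method of Rakhlin et al. (2012). Our potential argument and the Jacobian bound in Lemma 1 follow Kalai and Vempala (2005) and Abernethy et al. (2014). Inverting choice probabilities as in (3) goes back to Hotz and Miller (1993), and reducing an MDP to regret at each state goes back to Even-Dar et al. (2009). The new step is to use the evaluation error itself as the perturbation.

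## 6 Conclusions and Future Work

In finite-horizon MDPs, one operator both preserves the policy improvement theorem under Gaussian noise and attains the minimax error. It uses the uncertainty to shape the policy's perturbation, and keeps the step common to all actions.

The leading constant is proved sharp only as $K\to\infty$. For irregular variance schedules, the bounds of Theorems 2 and 3 need not match. The discounted guarantee concerns a random iterate. We have not studied function approximation or run experiments.

## References

- Abernethy, Lee, Sinha and Tewari. Online linear optimization via smoothing. COLT, 2014.
- Bagnell, Kakade, Ng and Schneider. Policy search by dynamic programming. NeurIPS, 2003.
- Barua and Khodadadian. Nearly minimax-optimal sample complexity of natural policy gradient with a matching information-theoretic lower bound. arXiv:2611.28628, 2026.
- Börgers, Morales and Sarin. Expedient and monotone learning rules. Econometrica, 2004.
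- Danihelka, Guez, Schrittwieser and Silver. Policy improvement by planning with Gumbel. ICLR, 2022.
- Even-Dar, Kakade and Mansour. Online Markov decision processes. Mathematics of Operations Research, 2009.
- Hotz and Miller. Conditional choice probabilities and the estimation of dynamic models. Review of Economic Studies, 1993.
- Kakade and Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
- Kalai and Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
- Lakshmivarahan and Thathachar. Absolutely expedient learning algorithms for stochastic automata. IEEE Trans. SMC, 1973.
- Lan. Policy mirror descent for reinforcement learning. Mathematical Programming, 2023.
- Nanda and Chen. Natural policy gradient as doubly smoothed policy iteration. arXiv:2605.10671, 2026.
- Oren et al. Towards optimal policy improvement. arXiv:2610.01566, 2026.
- Pirotta, Restelli, Pecorino and Calandriello. Safe policy iteration. ICML, 2013.
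- Rakhlin, Shamir and Sridharan. Relax and randomize: from value to algorithms. NeurIPS, 2012.
- Vieillard et al. Leverage the average: an analysis of KL regularization in reinforcement learning. NeurIPS, 2020.

## A Proofs

### A.1 The perturbed argmax

**Lemma 1.** Let $v>0$.

(a) Every full-support distribution $\pi$ equals $p_v(x)$ for some $x$, unique up to a common shift.

(b) The Jacobian $J$ of $p_v$ is symmetric and positive semidefinite, and $\|Jd\|_1\le2\sqrt{2\ln K}\,\max_a|d_a|/\sqrt{v_a}$.

*Proof.* The function $\Phi_v$ is smooth and convex with gradient $p_v$, so $J$ is its Hessian.

(a) The function $\Phi_v(x)-\langle\pi,x\rangle$ is invariant under common shifts and is at least $(\min\pi)(\max x-\min x)$. It therefore has a minimizer, where $p_v(x)=\pi$. If $q$ is not constant, then $\langle\operatorname{gr}(y+q)-\operatorname{gr}(y),q\rangle$ is nonnegative by (2) and positive on an open set of $y$. Hence $p_v(x+q)\ne p_v(x)$.

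(b) Column $a$ of $J$ sums to zero and has nonpositive off-diagonal entries, so its $\ell_1$ norm is $2J_{aa}$. Write $Z_v(a)=\sqrt{v_a}\,\zeta_a$. Differentiating the Gaussian density gives $\sqrt{v_a}J_{aa}=\mathbb E[\operatorname{gr}_a(x+Z_v)\zeta_a]$. Thus $\sum_a\sqrt{v_a}J_{aa}\le\mathbb E\max\zeta\le\sqrt{2\ln K}$, which gives the bound. ∎

### A.2 Policy improvement under noise (Theorem 1)

**(a)** Let $\pi'$ be the new policy and $\bar\pi=\mathbb E\pi'$. At a state $s$, put $q=Q^\pi(s)$ and $Y=x+\alpha\epsilon(s)+Z_r$, with $Z_r$ independent of $\epsilon$. By (3), $\pi(s)=\mathbb E\operatorname{gr}(Y)$, while $\bar\pi(s)=\mathbb E\operatorname{gr}(Y+\alpha q)$. Inequality (2) gives $\langle\bar\pi(s)-\pi(s),q\rangle\ge0$. Every term in (1) is then nonnegative, so
$$V^{\bar\pi}(s)\ge\langle\bar\pi(s),Q^\pi(s)\rangle\ge V^\pi(s). \tag{6}$$
A trajectory visits each state at most once. So $V^\mu(s)$ is a polynomial in $\mu$ whose monomials contain at most one factor from each state. The vectors $\pi'(s)$ are independent across states, and hence
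$$\mathbb EV^{\pi'}=V^{\bar\pi}. \tag{7}$$
Together, (6) and (7) prove (a).

**Calibration.** Write $f=\mathcal I(\pi,\cdot)$ and $m(q)=\mathbb Ef(q+\epsilon)$. The function $m$ is smooth. Soundness on one-step MDPs implies $G_{\mathcal I}\ge0$ everywhere. For any constant $c$ and vector $z$,
$$G_{\mathcal I}(c\mathbf1+\lambda z)=\lambda\langle m(c\mathbf1+\lambda z)-\pi,z\rangle .$$
Letting $\lambda\to0$ from both sides shows that
$$G_{\mathcal I}\ge0\ \text{ everywhere}\quad\Longrightarrow\quad m(c\mathbf1)=\pi\ \text{ for all }c. \tag{8}$$

**(b)** Take two actions of equal value, and let $\pi$ have log-odds $y>0$. The greedy operator has mean output $(\frac12,\frac12)\ne\pi$. The other two operators add a nondegenerate centered Gaussian to $y$. The logistic function $\ell$ satisfies
$$\ell(y+z)+\ell(y-z)=1+\frac{\sinh y}{\cosh y+\cosh z}<2\ell(y)\qquad(z\ne0).$$
So their mean outputs also differ from $\pi$. By (8), none of the three is sound.

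**(c)** The full step is $f^*(\hat q)=\operatorname{gr}(x+\hat q)$ with $p_{\sigma^2}(x)=\pi$. Suppose the gain of $f$ is at least that of $f^*$ everywhere. Then it is nonnegative, so $\mathbb Ef(\epsilon)=\pi$ by (8). At $\lambda$ times the $a$-th unit vector, the gain is
$$\lambda^2\,\mathbb E[f_a(\epsilon)\epsilon_a]/\sigma_a^2+o(\lambda^2).$$
Hence $\mathbb E[f_a(\epsilon)\epsilon_a]\ge\mathbb E[f^*_a(\epsilon)\epsilon_a]$ for each $a$. Summing over $a$ and adding $\langle\pi,x\rangle$ gives
$$\mathbb E\langle f(\epsilon),x+\epsilon\rangle\ge\mathbb E\max(x+\epsilon).$$
Ties have probability zero, so $f=f^*$ almost everywhere.

Now let $K=2$, let $f$ be sound, and assume $q_1>q_2$. The opposite case is symmetric, and all gains vanish when $q_1=q_2$. Choose $c$ with $(q_1-c)/\sigma_1^2=(c-q_2)/\sigma_2^2$. The likelihood ratio of mean $q$ against mean $c\mathbf1$ is increasing in $\hat q_1-\hat q_2$. By (8), $f_1$ is a test of size $\pi_1$ under mean $c\mathbf1$. The test $f_1^*$ has the same size and thresholds $\hat q_1-\hat q_2$. By the Neyman–Pearson lemma it maximizes $m_1(q)$, and therefore the gain. ∎

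### A.3 Error of the last iterate (Theorem 2)

Write $Q_t=Q^{\pi_t}$ and $\bar\pi_{t+1}=\mathbb E_t\pi_{t+1}$. At each state, an iteration of (4) either applies $\mathcal I_{\rm cal}$ or changes nothing. So (6) and (7) hold conditionally on the history. This proves the submartingale property, and shows that
$$\delta_t(s)=V^*(s)-\mathbb EV^{\pi_t}(s)$$
is nonincreasing in $t$.

Fix $s\in\mathcal S_h$, let $a^*$ be the action of $\pi^*$ at $s$, and put $\phi_t=\Phi_{r_t(s)}(X_t(s))$. With $Y=X_t(s)+\alpha_{t,h}\epsilon_t(s)+Z_{r_{t+1}(s)}$, inequality (2) gives
$$\mathbb E_t\phi_{t+1}-\phi_t=\mathbb E_t\big[\max(Y+\alpha_{t,h}Q_t(s))-\max Y\big]\le\alpha_{t,h}\langle\bar\pi_{t+1}(s),Q_t(s)\rangle .$$
We have $\phi_1=\mathsf w(r_1(s))$ and $\phi_{T+1}\ge X_{T+1}(s,a^*)$. Summing over $t$ therefore yields
$$\sum_t\alpha_{t,h}\,\mathbb EQ_t(s,a^*)\le\mathsf w(r_1(s))+\sum_t\alpha_{t,h}\,\mathbb E\langle\bar\pi_{t+1}(s),Q_t(s)\rangle. \tag{9}$$

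By (6) and (7), the last expectation is at most $V^*(s)-\delta_{t+1}(s)$. Also $\mathbb EQ_t(s,a^*)=V^*(s)-\sum_{s'}P(s'|s,a^*)\delta_t(s')$. Thus
$$D(s):=\sum_t\alpha_{t,h}\delta_{t+1}(s)\le\mathsf w(r_1(s))+\sum_{s'}P(s'|s,a^*)\sum_t\alpha_{t,h}\delta_t(s'). \tag{10}$$

Ordered weights mean that an index drawn from $\alpha_{\cdot,h}$ stochastically dominates one plus an index drawn from $\alpha_{\cdot,h+1}$. Since $\delta_t(s')$ is nonincreasing, the inner sum in (10) is at most $D(s')$. Unrolling (10) along $\pi^*$ and using $\delta_{T+1}\le D$ proves the general bound. For (5), note that $r_1(s)=\sigma^2(s)/(T-H+1)$. ∎

### A.4 Lower bounds (Theorem 3)

**(a)** Write $v_h=v_h^{\{1,\dots,T\}}$. Take $N$ states in each layer. The initial state and all transitions are uniform, regardless of the action. Draw the rewards independently as $R(s,a)\sim\mathcal N(0,\frac9{16}v_h(a))$ for $s\in\mathcal S_h$. With $\ell_h(\pi)=\frac1N\sum_{s\in\mathcal S_h}\langle\pi(s),R(s)\rangle$,
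$$Q^\pi(s,a)=R(s,a)+\sum_{j>h}\ell_j(\pi),\qquad\mathcal J^\pi=\sum_h\ell_h(\pi),\qquad\mathbb E\mathcal J^*=\tfrac34\sum_h\mathsf w(v_h).$$

Give the algorithm all the tables $R+\epsilon_t$ at the start, and the exact numbers $\ell_1(\pi_t),\dots,\ell_H(\pi_t)$ after each query. It can reconstruct the evaluations from these, so this only helps it.

Conditionally on the tables, $R=\hat R+\Lambda\xi$. Here $\xi$ is a standard Gaussian vector and $\Lambda$ is diagonal with entries $\frac35\sqrt{v_h(a)}$. The posterior mean $\hat R$ is $\frac9{25}$ times the inverse-variance average of the tables. Its entries are independent centered Gaussians with standard deviations $\frac9{20}\sqrt{v_h(a)}$.

The remaining information consists of at most $HT$ adaptively chosen linear measurements of $\xi$. Orthonormalize them in order. By induction, each new coordinate is standard normal given the past, and the component of $\xi$ orthogonal to the measured directions remains standard Gaussian. The posterior mean $\hat\xi$ therefore satisfies $\mathbb E\|\hat\xi\|_2^2\le HT$. A policy, viewed as one vector, has Euclidean norm at most $\sqrt{HN}$. Hence
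$$\mathbb E\mathcal J^{\pi_{T+1}}=\frac1N\,\mathbb E\langle\pi_{T+1},\hat R+\Lambda\hat\xi\rangle\le\frac9{20}\sum_h\mathsf w(v_h)+\|\Lambda\|\,H\sqrt{T/N}. \tag{11}$$
Let $N\to\infty$. Since $\frac34-\frac9{20}=\frac3{10}$, part (a) follows.

**(b)** Rescale so that all standard deviations lie in $[1,C]$, with $C$ constant. Put $n=T-H+1$ and $v_h=v_h^{W_h}$.

*Step 1: estimating the width.* For a fixed layer, list the numbers $\sqrt{v_h(a)}$ as $\varsigma_1\ge\dots\ge\varsigma_K$. They lie in $[1/\sqrt n,\,C/\sqrt n]$. Let $\Gamma_h=\max_k\varsigma_k\sqrt{2\ln k}$, attained at $k_h$, and let $\mathcal A_h$ consist of the first $k_h$ actions in this order. Then $\Gamma_h\ge\sqrt{2\ln K/n}$, and so $k_h\ge K^{1/C^2}$.

A standard normal $\zeta$ satisfies $\mathbb E(\zeta-x)_+\le e^{-x^2/2}/(1+x^2)$ for $x\ge0$. Therefore, uniformly in $h$,
$$\mathsf w(v_h)\le\Gamma_h+\sum_k\mathbb E(\varsigma_k\zeta-\Gamma_h)_+\le\Gamma_h+\frac C{\sqrt n}\sum_{k\le K}\frac1{k(1+2\ln k)}=(1+o(1))\Gamma_h,$$
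because the last sum is $O(\ln\ln K)$.

*Step 2: the MDP.* Fix $\theta\in(0,1)$. Put $g_h=\theta\Gamma_h$, $M=CH\ln K$ and $\lambda_h=g_h/M$, so that $\sum_h\lambda_h\to0$. Layer $h$ has a main state $m_h$ and a clock state $c_h$, and the initial state is $m_1$. Draw independent secret actions, $a_h$ uniformly from $\mathcal A_h$ and $b_h$ uniformly from all actions.

- At $c_h$, action $b_h$ moves to $c_{h+1}$.
- At $m_h$, action $a_h$ moves to $c_{h+1}$ with probability $\lambda_h$, and otherwise to $m_{h+1}$.
- Every other action terminates.

Reaching $c_{H+1}$ means terminating with reward $M$, and reaching $m_{H+1}$ means terminating with reward $0$. There are no other rewards. Then
$$\mathcal J^*=M\Big(1-\prod_h(1-\lambda_h)\Big)=(1-o(1))\sum_hg_h,\qquad\mathcal J^\pi\le\pi(a_1|m_1)\,\mathcal J^*.$$
It suffices to prove that $\mathbb E\,\pi_{T+1}(a_1|m_1)\to0$, uniformly over algorithms, and then let $\theta\to1$.

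*Step 3: a modified evaluator.* Run the algorithm against an evaluator with the same noise but different means $\tilde Q_t$. These equal $Q^{\pi_t}$, except that
$$\tilde Q_t(c_h,b_h)=\tilde Q_t(m_h,a_h)=0\quad(t\le H-h),\qquad\tilde Q_t(m_h,a_h)=\lambda_hV^{\pi_t}(c_{h+1})\quad(t\in W_h).$$
Write $\tilde{\mathbb E}$ for expectation in this experiment, including the secrets. With $\eta=K^{-(1-\theta)^2/C^2}$, we claim that
$$\tilde{\mathbb E}\,\pi_t(b_h|c_h)\le\eta\quad(t\le H-h+1),\qquad\tilde{\mathbb E}\,\pi_t(a_h|m_h)\le\eta\quad(t\le T-h+2). \tag{12}$$

For the first bound, all means in layers $1,\dots,h$ vanish through iteration $H-h$. The means in deeper layers do not involve $b_h$. So $\pi_t$ is independent of $b_h$, and the expectation is $1/K\le\eta$.

For the second bound, fix all secrets except $a_h$. Through iteration $T-h+1$, this secret affects the means only through the position of one entry at $m_h$. Indeed, the modified means at $m_1,\dots,m_{h-1}$ omit the continuation through main states during these iterations. The value $\mu_u$ of that entry is determined by $\pi_u$ and the fixed secrets. It is zero before $W_h$ and lies in $[0,g_h]$ during $W_h$.

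Let $\mathbb P_a$ be the law of these iterations when $a_h=a$. Let $\mathbb P_0$ be their law when the entry is set to zero. The likelihood ratio is
$$L_a=\exp\sum_{u\in W_h}\frac{\mu_u\hat Q_u(m_h,a)-\mu_u^2/2}{\sigma_u^2(h,a)}.$$
For $a\in\mathcal A_h$ we have $\sum_u\mu_u^2/\sigma_u^2(h,a)\le g_h^2/v_h(a)\le2\theta^2\ln k_h$. For $q>1$, the Gaussian exponential martingale then gives $\mathbb E_0L_a^q\le k_h^{q(q-1)\theta^2}$. Hölder's inequality with $q=1/\theta$ yields
$$\mathbb E_a\pi_t(a|m_h)\le k_h^{\theta(1-\theta)}\big(\mathbb E_0\pi_t(a|m_h)\big)^{1-\theta}.$$
Average over $a\in\mathcal A_h$, using concavity and $\sum_a\pi_t(a|m_h)=1$. The result is at most $k_h^{-(1-\theta)^2}\le\eta$, which proves (12).

*Step 4: returning to the true evaluator.* The two evaluators differ in at most $2HT$ means, all in layers $h<H$. Each difference lies in $[0,M]$ and is one of the following:

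- $V^{\pi_t}(c_{h+1})$, with $t\le H-h$;
- $\lambda_hV^{\pi_t}(c_{h+1})+(1-\lambda_h)V^{\pi_t}(m_{h+1})$, with $t\le H-h$;
- $(1-\lambda_h)V^{\pi_t}(m_{h+1})$, with $t\le T-h+1$.

We have $V^\pi(c_{h+1})\le M\pi(b_{h+1}|c_{h+1})$ and $V^\pi(m_{h+1})\le M\pi(a_{h+1}|m_{h+1})$. By (12) for layer $h+1$, each difference has mean at most $M\eta$ under $\tilde{\mathbb E}$, and so second moment at most $M^2\eta$.

By the chain rule, the joint laws of the secrets, policies and evaluations satisfy
$$\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)\le HTM^2\eta\to0,$$
since $HTM^2=K^{o(1)}$. Pinsker's inequality and (12) with $h=1$, $t=T+1$ give $\mathbb E\,\pi_{T+1}(a_1|m_1)\to0$. ∎

### A.5 Robustness (Theorem 4)

**(a)** Hold the policy fixed during a block. For each $(s,a)$, put $\Lambda=B/\sigma^2(s,a)$ and
$$\lambda_t=\min\Big\{\sigma_t^{-2}(s,a),\ \Lambda-\sum_{u<t}\lambda_u\Big\},$$
with sums taken within the block. These weights are predictable and sum to $\Lambda$. When $\lambda_t>0$, add independent Gaussian noise to raise the variance of the evaluation to $1/\lambda_t$. Average the results with weights $\lambda_t/\Lambda$.

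The error of this average is a sum of conditionally Gaussian increments, conditionally independent across pairs. Their variances have the deterministic total $1/\Lambda$. By the exponential martingale, given the earlier blocks, the errors have the joint moment generating function of independent $\mathcal N(0,\sigma^2(s,a)/B)$ variables. Now apply (5) with $T/B$ iterations.

**(b)** Put $\kappa=\varepsilon\sqrt{\ln K}$. Fix $s\in\mathcal S_h$ and write $\alpha=\alpha_{t,h}$, $q=Q_t(s)$, $d=d_t(s)$ and $y=X_t(s)+\alpha\epsilon_t(s)$. Let $p$ be the perturbed argmax with variances $r_{t+1}(s)+\varepsilon^2/2$. Then $\pi_t(s)=\mathbb E_tp(y)$, and
$$\pi_{t+1}(s)-p(y)=\alpha J(q+d),$$
where $J$ is an average of Jacobians of $p$. Completing the square and using Lemma 1(b),
$$\langle q,J(q+d)\rangle\ge-\tfrac14\langle d,Jd\rangle\ge-\frac{\sqrt{\ln K}}{\varepsilon}\|d\|_\infty^2 .$$
Therefore $\langle\bar\pi_{t+1}(s)-\pi_t(s),q\rangle\ge-\kappa\alpha_{t,h}$.

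Let $U_t=\kappa\sum_{u<t}\sum_h\alpha_{u,h}$. Identity (7) still holds. With (1), it gives
$$\mathbb E_tV^{\pi_{t+1}}(s)+U_{t+1}-U_t\ge\max\big\{V^{\pi_t}(s),\ \langle\bar\pi_{t+1}(s),Q_t(s)\rangle\big\}.$$
In particular, $\delta_t-U_t$ is nonincreasing at every state.

In the derivation of (9), the terms $d_t$ contribute at most $\varepsilon$ on each side. The larger reserve increases $\phi_1$ by at most $\kappa$. Since $U_t\ge0$, inequality (10) therefore holds for $\delta_t-U_t$, with $\mathsf w(r_1(s))+\kappa+2\varepsilon$ in place of the width. Unroll it as before and add $U_{T+1}=\kappa H$. The total increase is at most $2H(\kappa+\varepsilon)$. ∎

### A.6 Exponential slowdown (Theorem 5)

Take a chain $z_{H-1},\dots,z_0$, starting at $z_{H-1}$. At $z_j$, one action continues to $z_{j-1}$ with no reward, and the other $K-1$ actions stop with reward $j/(2H)$. Continuing from $z_0$ pays $1$, so $\mathcal J^*=1$. For $j\ge1$, the continuing action at $z_j$ has variance $K\tau^2$ when $2^{j-1}<t\le2^j$. All other entries are exact.

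There are fewer than $2^{H-1}$ noisy draws. With probability at least $1-2^{H-1}e^{-2H}\ge1-e^{-H}$, all of them are at most $2\tau\sqrt{KH}$. We work on this event.

The stopping actions at a state remain equiprobable. Let $p$ be the probability of continuing at $z_j$. Let $y_t(j)$ be the log-ratio of $p$ to the probability of one stopping action. Then $y_1(j)=0$, and $y_t(j)\le0$ exactly when $p\le1/K$. If the continuing action has variance $v$ and estimated value $\hat D+j/(2H)$, the update is
$$y_{t+1}(j)=y_t(j)+\frac{\omega\hat D}\beta,\qquad\omega=\frac{(1-p)\tau^2}{\tau^2+(1-p)^2v}+\frac{p\tau^2}{\tau^2+p^2v}.$$
If $v=0$, then $\omega=1$. If $v=K\tau^2$ and $y_t(j)\le0$, then $\omega\le\frac1{K-1}+\frac1K\le\frac3K$.

We prove by induction on $j$ that $y_t(j)\le0$ for all $t\le2^j$. This is immediate for $j=0$. Assume it for $j-1$. For $t\le2^{j-1}$, we have $V^{\pi_t}(z_{j-1})\le\frac{j-1}{2H}+\frac1K$, and the evaluation at $z_j$ is exact. So $\hat D\le-\frac1{4H}$, and each of these $2^{j-1}$ updates lowers $y(j)$ by at least $\frac1{4H\beta}$.

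Each of the next $2^{j-1}$ updates, if it starts from $y(j)\le0$, raises $y(j)$ by at most
$$\frac3{K\beta}\big(1+2\tau\sqrt{KH}\big)\le\frac1{4H\beta},$$
by the choice of $K$. Hence $y(j)$ stays nonpositive throughout, which completes the induction.

Taking $j=H-1$ gives $\mathcal J^{\pi_t}\le\frac{H-1}{2H}+\frac1K\le\frac12$ for all $t\le2^{H-1}$. ∎

### A.7 Discounted MDPs (Theorem 6)

**(a)** Take one decision state. Action $a$ returns to it with probability $u_a\in[0,1]$ and otherwise enters an absorbing state of value zero. For $q=\frac12\mathbf1+\lambda z$, set $R(a)=q_a-\gamma u_a\langle\pi,q\rangle$. These rewards lie in $[0,1]$ for small $|\lambda|$. Then $Q^\pi=q$ and
$$V^{\pi'}-V^\pi=\frac{\lambda\langle\pi'-\pi,z\rangle}{1-\gamma\langle\pi',u\rangle}.$$
Apply soundness, divide by $\lambda$, and let $\lambda\to0$ from both sides. For $\pi'=\mathcal I(\pi,\frac12\mathbf1+\epsilon)$, this gives
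$$\mathbb E\,\frac{\langle\pi'-\pi,z\rangle}{1-\gamma\langle\pi',u\rangle}=0 .$$
Let $z$ be the $a$-th unit vector, and combine the cases $u=0$ and $u=z$:
$$\mathbb E\Big[(\pi'_a-\pi_a)\Big(\frac1{1-\gamma\pi'_a}-\frac1{1-\gamma\pi_a}\Big)\Big]=0 .$$
The integrand is positive unless $\pi'_a=\pi_a$. So $\pi'=\pi$ almost surely. The Gaussian density is positive everywhere, which proves (a).

**(b)** Put $L=1/(1-\gamma)$ and $\Delta_t=\max_s\|\pi_{t+1}(s)-\bar\pi_{t+1}(s)\|_1$. The proofs of (6) and (9) remain valid, and only (7) must be replaced.

Let $N_\mu=(I-\gamma P^\mu)^{-1}$. By (1), $V^{\pi_{t+1}}-V^{\bar\pi_{t+1}}=N_{\pi_{t+1}}u$, where
$$u(s)=\langle\pi_{t+1}(s)-\bar\pi_{t+1}(s),Q^{\bar\pi_{t+1}}(s)\rangle .$$
We have $\mathbb E_tu=0$ and $\|u\|_\infty\le L\Delta_t$. The resolvent identity gives $\|N_{\pi_{t+1}}-N_{\bar\pi_{t+1}}\|_\infty\le L^2\Delta_t$. Hence
$$\|\mathbb E_tV^{\pi_{t+1}}-V^{\bar\pi_{t+1}}\|_\infty=\|\mathbb E_t(N_{\pi_{t+1}}-N_{\bar\pi_{t+1}})u\|_\infty\le L^3\,\mathbb E_t\Delta_t^2 .$$

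Let $\xi$ be the standardized noise of iteration $t$, and $\xi'$ an independent copy. For $t<T$, Lemma 1(b) and Jensen's inequality give
$$\mathbb E\Delta_t^2\le\frac{8\ln K}{T-t}\,\mathbb E\|\xi-\xi'\|_\infty^2=O\Big(\frac{\ln^2(|\mathcal S|K)}{T-t}\Big).$$
Also $\Delta_T\le2$ and $\sum_{t\le T}(V^{\pi_{t+1}}-V^{\pi_t})\le L$. Combining these facts with (6) and (9),
$$\frac1T\sum_t\mathbb E\big[Q_t(s,a^*)-V^{\pi_t}(s)\big]\le\frac{\mathsf w(\sigma^2(s))}{\sqrt T}+O\Big(\frac{L^3\ln^2(|\mathcal S|K)\ln(eT)}T\Big).$$
Applying (1) with $\mu=\pi^*$ proves (b).

**(c)** Take $N=T^2$ states, with uniform initial state and uniform transitions. Draw the rewards independently from $\mathcal N(\frac12,\frac9{16}\sigma^2(a)/T)$. With $\ell(\pi)=\frac1N\sum_s\langle\pi(s),R(s)\rangle$, we have $Q^\pi=R+\gamma L\ell(\pi)$ and $\mathcal J^\pi=L\ell(\pi)$.

The argument for (11), with one layer, bounds the expected error below by
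$$L\Big(\frac3{10}\,\frac{\mathsf w(\sigma^2)}{\sqrt T}-O(1/T)\Big).$$
The event that some reward leaves $[0,1]$ has probability exponentially small in $T$. By the Cauchy–Schwarz inequality, its contribution to the expected error is also exponentially small. Some MDP with rewards in $[0,1]$ therefore has the stated error. ∎
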